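# Bandit Networks Without Messages: Minimax Regret Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents faces a common $k$-armed bandit. The *major* agents observe their own rewards, and the *minor* agents observe none. There are no messages: an agent sees only the arms played by its neighbors. Rewards are chosen by an adversary who watches all plays, so every attempt to signal can be punished. Let $\tau$ be the time needed to route $k$ symbols from the majors to the worst-placed agent. We prove that some agent suffers regret $\tilde\Omega(\sqrt{\tau T})$ over $T$ stages, even if all the others sacrifice themselves to help it. Conversely, when the majors see one another, we construct a rule under which every agent has regret $\tilde O(\sqrt{\tau T})$, signalling losses included. The minimax regret of these networks is thus determined, up to logarithmic factors, by a maximum flow over time. On arbitrary networks the upper bound has one more term, which measures the connectivity among the majors.**

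***Index Terms*—Networked Bandits; Unobservable Rewards; Adaptive Adversary; Implicit Communication; Flows and Cuts.**

## I. Introduction

### A. Background and Motivation

Kar, Poor and Cui [1] introduced bandit networks in which one major agent observes its rewards and the remaining minor agents do not. Their rule combines public knowledge of the major's plays with message passing, and they argued that the plays alone are not enough. They left open the case of minors who cannot see the major, and the case of several majors. This paper asks how much a network can learn from plays alone. We treat both open cases, allow no messages, and let the rewards be chosen by an adversary who watches the plays. The criterion is the worst-case regret of each individual agent.

The obvious rules fail in this setting. A minor that repeats the major's last play earns nothing if the adversary gives that arm reward zero. Plays can be used as code symbols, but the adversary can predict those too. Roughly, a major that signals once every $h$ stages loses $T/h$, while agents acting on information that is $h$ stages old lose $\sqrt{hT}$. The best choice of $h$ gives $T^{2/3}$.

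We show that this trade-off can be avoided, and that the real limit is the carrying capacity of the graph. When the majors see one another, the minimax regret is $\tilde\Theta(\sqrt{\tau T})$, where $\tau$ is the time needed to route $k$ symbols from the majors to any agent. In particular:

- With one major, whose farthest agent is at distance $d$, it is $\tilde\Theta(\sqrt{(k+d)T})$.
- With $M$ majors visible to everyone, it is $\tilde\Theta(\sqrt{(1+k/M)T})$.
- With at least as many arms as agents, it is $\tilde\Theta(\sqrt{kT/\kappa})$, where $\kappa$ is the size of the smallest vertex cut between the majors and a minor.

In the first two cases, messages would improve only logarithmic factors. In the third they can save a factor $\tilde\Omega(\sqrt k)$. To our knowledge, the rate $\sqrt T$ was not previously known even for one major, one minor and two arms.

For i.i.d. rewards, Jung, Kannan and Lutz [2] showed that an observer of a UCB learner's plays can have bounded regret; see [3] for recent work on such observers. Cooperative adversarial bandits are studied in [4]–[6]. The closest result is that of Bar-On and Mansour [5], who obtain individual regret $\tilde O(\sqrt{(1+k/|\mathcal N(n)|)T})$, where $\mathcal N(n)$ is the closed neighborhood of agent $n$. There, all agents observe rewards, they exchange real-valued messages, and the adversary is oblivious. Signalling through plays is standard in collision models [7], where $\sqrt T$ regret is attainable against oblivious adversaries [8], [9], but adaptive adversaries force linear regret [8]. Costly signalling against an opponent is studied in repeated games [10], and lower bounds for memory-limited learners against adaptive adversaries appear in [11].

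Our rule uses exponential weights with variance bonuses [12]. It also weights the agents by their regrets, in the manner of Blackwell approachability [13]. Its routing structure is a depth-limited form of the connected dominating set packings of [14], [15], obtained by the spider method of [16], [17]. The new ingredients are the lower bound and the way in which the agents' weights determine who signals, and how often.

Section I-B fixes notation. Section II defines the problem and proves the lower bound. Section III presents the allocation rule and the main theorem, which is proved in Section IV. Section V concludes, and the Appendix contains the graph-theoretic construction.

### B. Notation

We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|_p$ for the $p$-norm, $\mathbf 1$ for the all-ones vector and $\mathbb I$ for an indicator. Inequalities between vectors hold coordinatewise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. With $N$ agents, $k$ arms and $T$ stages, put $\Lambda=\ln(kNT)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\Lambda$. A vertex of a rooted tree is *internal* if it has a child.

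## II. Problem Formulation

### A. Setup

The agents are the $N\ge2$ vertices of a connected undirected graph $G$. Of these, $M\ge1$ are major and the rest are minor. There are $k\ge2$ arms. All agents know $G$, the set of majors, $k$ and $T$.

At stage $t$ the adversary selects $g_t\in[0,1]^k$, and simultaneously each agent $n$ selects an arm $\psi^n_t$. Each agent then observes the arms selected by its neighbors. A major also observes its own reward $g_t(\psi_t^n)$. Nothing else is observed or exchanged. The agents randomize privately and independently. The adversary knows their allocation rule and all past plays, and may also randomize. Define

$$R_T^n=\max_j\sum_{t\le T}g_t(j)-\sum_{t\le T}g_t(\psi_t^n),\qquad R_T^*=\inf_{\text{rules}}\ \sup_{\text{adversaries}}\ \max_n\ \mathbb E[R_T^n].$$

A *route* to agent $n$ within $h$ stages is a sequence of pairs $(u_1,t_1),\dots,(u_l,t_l)$ such that:

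- $1\le t_1<\dots<t_l\le h$;
- $u_1$ is major and every $u_i\neq n$;
- $u_1,\dots,u_l,n$ is a walk in $G$.

If $n$ is major, each single pair $(n,t)$ with $t\le h$ also counts as a route. It represents the agent's own reward. Let $\Gamma_n(h)$ be the largest number of routes of which no two share a pair. This is a maximum flow over time [18]. The *transfer times* are

$$\tau_n=\min\{h:\Gamma_n(h)\ge k\},\qquad \tau=\max_n\tau_n .$$

Shifting routes in time gives $\Gamma_n(ah)\ge a\Gamma_n(h)$ for positive integers $a$. Counting the first and last pairs of routes shows that $M\ge k/\tau$, and that every closed neighborhood has at least $k/\tau$ vertices.

Finally, let $\tau'$ be the least $h\ge0$ with the following property. Any two majors are joined by $k$ paths, not necessarily distinct, such that each path has at most $h$ interior vertices and no agent is interior to more than $h$ of them. Thus $\tau'=0$ if the majors are pairwise adjacent, and in particular if $M=1$.

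### B. Preliminary results

**Lemma 1.** *For every allocation rule, every agent $n$ and every $T\ge\tau_n$, some adversary forces*

$$\mathbb E[R_T^n]\ge c\sqrt{\tau_nT/\Lambda}.$$

*Proof:* Put $Q=10^5kT$ and $k_0=\lfloor k/(32\ln(Q+1))\rfloor$. Let $h$ be the largest integer with $\Gamma_n(h-1)\le k_0$. Then

$$h\le\tau_n\le h\lceil k/(k_0+1)\rceil\le C\Lambda h .$$

The adversary chooses vectors $\zeta_t\in[-1,1]^k$ with $\langle\mathbf 1,\zeta_t\rangle=0$. It obtains $g_t$ by rounding $(\mathbf 1+\zeta_t)/2$ down to multiples of $1/Q$. It works in $\nu=\lfloor T/h\rfloor$ phases of $h$ stages, and afterwards sets $\zeta_t=0$.

By Kuhn's theorem on perfect recall [19], we may assume that $n$ and every minor draw each arm, using a fresh uniform variable, from a distribution determined by their observations and their own past plays. The adversary can therefore compute the distribution $p_t$ of $\psi^n_t$.

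Let $S=\sum_t\zeta_t$ and $A=h\sqrt\nu$. We will arrange that

$$\mathbb E\langle p_t,\zeta_t\rangle=0\ \text{ for all }t,\qquad \mathbb E\max_jS(j)\ge A/2000. \tag{1}$$

Then $\mathbb E[R_T^n]\ge A/4000-T/Q\ge c\sqrt{hT}$, which proves the lemma.

*Step 1: what $n$ can learn in one phase.* Number the stages of the phase from $1$ to $h$. By Menger's theorem, some set $Z$ of at most $k_0$ pairs meets every route to $n$ within $h-1$ stages. The *symbol* at $(u,t)\in Z$ is the play of $u$ at stage $t$, or its reward if $u=n$.

Call a pair $(u,t)$ with $u\ne n$ and $t<h$ *exposed* if it ends a sequence that avoids $Z$ and satisfies the definition of a route, except that $u$ need not be adjacent to $n$. No neighbor of $n$ has an exposed pair. If $(u,t)$ is neither exposed nor in $Z$, then $u$ is minor, and no earlier pair of $u$ or of a neighbor of $u$ is exposed.

Condition on the history before the phase, and on the uniform variables that $n$ and the minors use during it. By induction on $t$, the plays of $n$ and the plays at unexposed pairs are functions of the symbols on $Z$. Hence each $p_t$ lies in a set of at most $(Q+1)^{k_0}\le e^{k/32}$ vectors. This set does not depend on the adversary's choices in the phase.

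*Step 2: $k<300$.* Here $k_0=0$, so $p_t$ does not depend on those choices at all. In each phase let $\zeta_t=\pm(1,-1,0,\dots,0)$, with one fresh fair sign for the whole phase. Khintchine's inequality gives (1).

*Step 3: $k\ge300$.* Let $S_0$ be the sum of the $\zeta_t$ before the current phase. If $\max_jS_0(j)\ge A$, the adversary *stops* and uses $\zeta_t=0$ from then on. Otherwise let $I=\{j:S_0(j)>-4A\}$. The coordinates of $S_0$ sum to zero, so $|I|\ge3k/4$.

The adversary draws $\xi$ uniformly from $\{-1,1\}^I$. At stage $t$, let $L_t\subset\mathbb R^I$ be spanned by the restrictions of $\mathbf 1$, $S_0$ and $p_t$. The vector $\zeta_t$ vanishes outside $I$ and maximizes $\langle\xi,\zeta\rangle$ over $[-1,1]^I\cap L_t^\perp$. Thus $\langle p_t,\zeta_t\rangle=0$, and linear programming duality gives

$$\langle\xi,\zeta_t\rangle=\min_{y\in L_t}\|\xi-y\|_1\ge0 .$$

Assign to $y$ the sign vector that is $+1$ exactly where $y_j>0$. Then $\|\xi-y\|_1$ is at least the Hamming distance from $\xi$ to this sign vector. By Sauer's lemma, a subspace of dimension at most three has at most $(k+1)^3$ sign vectors. Step 1, Hoeffding's inequality and a union bound now give

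$$\mathbb P\big(\langle\xi,\zeta_t\rangle<|I|/4\big)\le e^{k/32}(k+1)^3e^{-3k/32}\le\tfrac12 .$$

So the sum $U$ of the $\zeta_t$ over the phase satisfies $\mathbb E\langle\xi,U\rangle\ge h|I|/8$, and therefore $\mathbb E\|U\|_2^2\ge h^2k/100$. Since $U\perp S_0$, each phase before stopping adds at least this much to the expected squared norm of the running sum.

Note that $\max_jS(j)\ge0$ always. If the adversary stops with probability at least $1/2$, then (1) follows. Otherwise $\mathbb E\|S\|_2^2\ge A^2k/200$. By construction $\|S\|_\infty\le4A+h\le5A$, and $S$ sums to zero. Hence

$$\|S\|_2^2\le5A\|S\|_1\le10Ak\max_jS(j),$$

and (1) follows again. ∎

**Remark 2.** The proof allows the majors other than $n$ to see entire reward vectors and to confer freely. It also allows all other agents to ignore their own regrets. The bound therefore charges nothing for signalling. The next section shows that it can nevertheless be attained by all agents at once.

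## III. A Message-Free Allocation Rule

An $(r,D,\Delta)$-*backbone* is a family of $r$ spanning trees of $G$, rooted at distinct majors and of depth at most $D$, such that each agent is internal in at most $\Delta$ of them. The following lemma is proved in the Appendix.

**Lemma 3.** *There is a backbone with $k/r\le C(\tau+\tau')$, $D\le C\Lambda(\tau+\tau')$ and $\Delta\le C\Lambda^2$.*

Fix a backbone, and let $d(n,m)$ be the depth of agent $n$ in tree $m$.

The rule keeps exponential weights on both arms and agents. An agent gains weight as it falls behind. It turns out to be enough that the *weighted average* of the agents' mixed actions follows the weights on the arms. Agents near a root can keep this average correct in two ways. If their total weight is small, they transmit often, since their losses count for little. If it is large, they transmit rarely, and shift their own play to offset the outdated play of the agents below them.

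**Parameters.** Let $C_1$ be a large absolute constant and $\varepsilon=10^{-5}$. Put

$$\rho=\lceil r/2\rceil,\qquad \sigma=2\lceil k/\rho\rceil,\qquad \ell=\Delta\lceil C_1\Lambda\rceil\big(\lceil3\Lambda\rceil(\sigma+D+1)+D\big),$$

$$\eta=(\ell\Lambda T)^{-1/2},\qquad F=\Big\lfloor\frac{\varepsilon}{\eta\ell}\Big\rfloor,\qquad H=F\ell,\qquad L=\lceil\log_2T\rceil+1,\qquad K=\frac{L\eta\ell}{\varepsilon}.$$

We assume $\eta\ell\le\varepsilon/2$, since otherwise the upper bound below exceeds $T$. Then $\varepsilon/2\le\eta H\le\varepsilon$ and $1/\eta\le\Lambda T$.

A *frame* consists of $\ell$ stages. A *block* consists of working frames $0,\dots,F-1$, followed by one report frame.

**Signalling.** In one frame, each root can send $\sigma+D+1$ numbers of $\lceil3\Lambda\rceil$ bits down its tree. Divide the frame into slots of $\Delta\lceil C_1\Lambda\rceil$ stages. In each slot, an agent reserves $\lceil C_1\Lambda\rceil$ stages for each tree in which it is internal. An internal agent at depth $d$ transmits bit $i$ in slot $i+d$, by playing arm 1 or arm 2 in the reserved stages. Its children decode by majority. Serving one tree occupies an agent for at most $\ell/\Delta$ stages of the frame.

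**$\mathcal{MF}$: the allocation rule.**

*Start of a block.* All agents hold the same scores $X_j$ for arms and $Y_n$ for agents, initially zero. They form the probability vectors $q_j\propto e^{\eta X_j}$ and $v_n\propto e^{\eta Y_n}$, which stay fixed during the block. Put

$$b_{nm}=\frac{\mathbb I(n\text{ is internal in tree }m)}{4\Delta}+\frac{\mathbb I(n\text{ is the root of tree }m)}4,\qquad a_{nm}=\frac1{2\rho}+b_{nm}.$$

The $\rho$ trees with the smallest values of $\sum_nv_nb_{nm}$ *work* in this block. The $r$ values sum to at most $1/2$, so each working tree has value at most $1/(2\rho)$. From now on $m$ ranges over working trees. Note that $\sum_ma_{nm}\le1$.

Next the agents write

$$q=\frac1\rho\sum_ms^m, \tag{2}$$

where each $s^m$ is a probability vector whose support $J_m$ has at most $\sigma$ elements. The alias method [20] does this. Pad $q$ with zeros to length $k'=\rho\lceil k/\rho\rceil$. Repeatedly remove the smallest remaining entry, completing its mass to $1/k'$ from the largest. Then divide the resulting $k'$ pieces equally among the working trees.

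Fix a working tree and omit its index $m$. Its depths $d$ have weights

$$w_d=\rho\sum_{n:\,d(n,m)=d}v_na_{nm},\qquad W_d=w_0+\dots+w_d .$$

The total weight $W$ lies in $[1/2,1]$. Put $i_0=0$. For $d\ge1$, let $i_d$ be the largest integer $i\ge0$ with $2^iK\le W_{d-1}$, or zero if there is none. The sequence $i_d$ is nondecreasing. Depth $d$ will receive an update once every $2^{i_d}$ frames.

*Minor agents.* At each working stage $t$, each depth $d$ of each working tree holds a *position* $x_t^{m,d}$. This is a nonnegative vector supported on $J_m$, with $\|x_t^{m,d}\|_1\le1$. The *nominal action* of agent $n$ is the probability vector

$$\pi_t^n=q+\sum_ma_{nm}\Big(x_t^{m,d(n,m)}-\|x_t^{m,d(n,m)}\|_1\,q\Big).$$

With $z_t(j)=g_t(j)-\langle q,g_t\rangle$, its reward is

$$\langle\pi_t^n,g_t\rangle=\langle q,g_t\rangle+\sum_ma_{nm}\langle x_t^{m,d(n,m)},z_t\rangle. \tag{3}$$

When it is not transmitting, a minor samples from its nominal action. Transmitted positions are rounded down to multiples of $1/(kT)$, which changes (3) by at most $1/T$. A major that is not the root of a working tree behaves as a minor.

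*Major agents.* At every working stage, including those at which it should transmit, the root of a working tree may *probe*:

- For each $j\in J$, with probability $\phi_j=(s_j+\eta\ell/\sigma)/32$, it plays $j$ and sets $\hat g_t(j)=g_t(j)/\phi_j$.
- With probability $1/32$, it plays an arm drawn from $q$ and sets $\hat c_t$ to $32$ times the reward.

These events are disjoint and have total probability below $1/10$. Estimates that are not set equal zero. If the root does not probe, it transmits when required. Otherwise it samples from the normalization of $\pi_t^n-(s+q)/32$, using the unrounded position in its own tree. Lemma 6 shows that this vector is nonnegative.

Put $\hat z_t(j)=\hat g_t(j)-\hat c_t$ and $B_j=3/\phi_j$ for $j\in J$. The root keeps *accounts* $P_j(t)$ and $w_d(t)$. They start the block at $s_j$ and $w_d$, and evolve by

$$P_j(t+1)=P_j(t)\,e^{\eta\hat z_t(j)+\eta^2B_j},\qquad w_d(t+1)=w_d(t)\,e^{-\eta\langle x_t^d,\hat z_t\rangle+\eta^2\langle x_t^d,B\rangle}. \tag{4}$$

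Write $P[f]$ and $w_d[f]$ for their values at the start of frame $f$. At that moment the root computes a *plan* $(y_f^d)_d$ satisfying

$$\sum_dw_d[f]\,y_f^d=P[f]-\tfrac34s. \tag{5}$$

Plan $0$ gives every depth the vector $y_0=s/(4W)$, which all agents know. For $f\ge1$, let $e(f)$ be the largest depth $d$ for which $2^{i_d}$ divides $f$. Depths greater than $e(f)$ keep their vectors from plan $f-1$. Depths $0,\dots,e(f)$ receive one common vector $y_f$, which is determined by (5).

During frame $f$, the vector $y_f$ is transmitted as far as depth $e(f)$. Plan $f$ supplies the positions for frame $f+1$. Plan $0$ also supplies them for frame $0$.

An internal agent at depth $d$ transmits only in working frames $f\ge1$ divisible by $2^{i_{d+1}}$. Hence agent $n$ transmits in at most $c_n$ working stages of the block, where

$$c_n=\frac H\Delta\sum_{m:\ n\text{ internal in }m}\min\Big\{1,\frac{2K}{W^m_{d(n,m)}}\Big\}\le H. \tag{6}$$

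*End of a block.* Write the final accounts of tree $m$ as $s_j^me^{\eta\alpha_j^m}$ and $w_d^me^{\eta\beta_d^m}$. In the report frame, its root sends the integers $\lceil\alpha_j^m\rceil$ and $\lceil\beta_d^m\rceil$ to everyone. All agents then update

$$X_j\leftarrow X_j+\sum_{m:\,j\in J_m}\frac{s_j^m}{\rho q_j}\lceil\alpha_j^m\rceil,\qquad Y_n\leftarrow Y_n+c_n+\sum_ma_{nm}\lceil\beta^m_{d(n,m)}\rceil. \tag{7}$$

Whenever these instructions do not define a valid play, the agent plays arm 1.

**Theorem 4.** *Let $G$ be connected.*

*(i) Given an $(r,D,\Delta)$-backbone, the rule $\mathcal{MF}$ satisfies, against every adversary and with probability at least $1-1/T$,*

$$\max_nR_T^n\le C\Lambda^{5/2}\sqrt{\Delta\,(k/r+D)\,T}.$$

*(ii) For all $T\ge\tau$,*

$$c\,\Lambda^{-1/2}\sqrt{\tau T}\ \le\ R_T^*\ \le\ C\Lambda^4\sqrt{(\tau+\tau')T}.$$

*(iii) If the majors are pairwise adjacent, then $R_T^*=\tilde\Theta(\sqrt{\tau T})$ for all $T\ge\tau$. Moreover:*

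- *(a) If $M=1$ and the agent farthest from the major is at distance $d$, then $\tau=k+d-1$.*
- *(b) If every major is adjacent to all other agents, then $\tau=\lceil k/M\rceil$.*
- *(c) If $M<N\le k$, then $k/\kappa\le\tau\le4k/\kappa$. Here $\kappa$ is the least size of a set of agents that meets every path from the majors to some minor outside the set.*

**Remark 5.** In cases (a) and (b), messages between neighbors cannot improve the rate beyond logarithmic factors. The lower bounds $\sqrt{kT}$ of [12] and $\sqrt{kT/M}$ of [21] hold for a central decision maker. The lower bound $\sqrt{dT}$ follows from delay alone, as in Step 2 of Lemma 1.

At a bottleneck, messages do help. Take $k$ pairwise adjacent majors, one minor relay adjacent to all of them, and a second minor adjacent only to the relay. Then $\tau=k+1$ and $R_T^*=\tilde\Theta(\sqrt{kT})$. With messages the relay can simulate $k$ parallel copies of itself. The simulated network has $\tau=2$, so the regret falls to $\tilde O(\sqrt T)$.

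## IV. Proof of Theorem 4

Let $\mathbb E_t$ denote expectation given $g_t$ and everything before stage $t$. For $C_1$ large, the definitions give

$$\mathbb E_t\hat z_t(j)=z_t(j),\qquad\mathbb E_t\hat z_t(j)^2\le B_j,\qquad\langle s,B\rangle\le96\sigma, \tag{8}$$

$$\hat c_t\le32,\qquad\langle s,\hat g_t\rangle\le32,\qquad\eta\hat g_t(j)\le\frac{32}{C_1\Lambda},\qquad\eta B_j\le1. \tag{9}$$

By Jensen's inequality, every position $x$ also satisfies $\mathbb E_t\langle x,\hat z_t\rangle^2\le\langle x,B\rangle$.

We say that a *failure* occurs in either of two cases:

- probes override at least half of the repetitions of a transmitted bit;
- within one block and one tree, a running sum $\eta\sum_t\hat g_t(j)$ or $\eta\sum_t\langle x_t^d,\hat g_t\rangle$ exceeds $1/4$.

All processes below are stopped at the first failure. The main step is to show that the agents near a root can always absorb the correction that (5) demands.

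**Lemma 6.** *Until a failure occurs, every account stays within a factor of two of its value at the start of the block, and every plan satisfies*

$$y_f^d\ge s/8,\qquad\|y_f^d\|_1\le5/8. \tag{10}$$

*At every working stage,*

$$P(t)+\sum_dw_d(t)x_t^d\le10s, \tag{11}$$

$$\|P(t+1)-P(t)\|_1+\sum_d|w_d(t+1)-w_d(t)|\le1000\eta, \tag{12}$$

$$\Big\|P(t)-\tfrac34s-\sum_dw_d(t)x_t^d\Big\|_1\le2000\eta\ell. \tag{13}$$

*Proof:* We have $y_0\ge s/4$ and $\|y_0\|_1\le1/2$. Suppose that plans $0,\dots,f-1$ satisfy (10). They supply all positions through frame $f$. We prove the other assertions for that period, and then prove (10) for plan $f$.

By (9), the exponents in (4) differ by at most $33\eta$ from $\eta\hat g_t(j)$ and $-\eta\langle x_t^d,\hat g_t\rangle$, respectively. Each has absolute value at most one. Their running sums have absolute value at most $1/4+33\varepsilon<\ln2$, which gives the factor of two. Hence, by (5), every plan $f'<f$ satisfies

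$$\sum_dw_d(t)y_{f'}^d\le4\sum_dw_d[f']y_{f'}^d\le8s. \tag{14}$$

This proves (11). Since $|e^u-1|\le2|u|$ for $|u|\le1$, the left side of (12) is at most $2\eta(10\langle s,\hat g_t\rangle+33\cdot4)\le1000\eta$.

For $f'<f$, consider the imbalance

$$E_{f'}(t)=P(t)-\tfrac34s-\sum_dw_d(t)y_{f'}^d ,$$

which vanishes at the start of frame $f'$. In one stage, $P_j$ decreases by at most $66\eta s_j$, and $w_d(t)$ increases by at most $66\eta w_d(t)$. Together with (12) and (14), this shows that $u$ stages after the start of frame $f'$,

$$E_{f'}\ge-1000\eta u\,s,\qquad\|E_{f'}\|_1\le1000\eta u. \tag{15}$$

The plan in use is at most $2\ell$ stages old, so (13) follows.

Call a vector $\delta$-*small* if it is at least $-\delta s$ and has $1$-norm at most $\delta$. Let $e=e(f)$.

If $e$ is the last depth of the tree, then $y_f-y_0=E_0[f]/\sum_dw_d[f]$. The denominator is at least $1/4$ and $\eta H\le\varepsilon$. So by (15) this difference is $(1/16)$-small.

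Otherwise put $i=i_{e+1}$. Since $2^i$ does not divide $f$, we have $i\ge1$, and thus $W_e\ge2^iK$. Let $f'$ be the largest multiple of $2^i$ below $f$. In plan $f'$, depths $0,\dots,e$ all had the vector $y_{f'}$, and no greater depth has been updated since. Therefore

$$y_f-y_{f'}=\frac{E_{f'}[f]}{w_0[f]+\dots+w_e[f]}.$$

The denominator is at least $2^iK/2$, and (15) applies with $u\le2^i\ell$. So the difference is $\delta$-small with $\delta=2000\eta\ell/K\le1/(16L)$.

Now repeat the argument with $f'$ in place of $f$. Either $f'=0$, or a higher power of two divides $f'$ than divides $f$. Since $F\le T$, we reach plan $0$ after at most $L$ steps of the second kind and one of the first. Thus $y_f-y_0$ is $(1/8)$-small, which proves (10). ∎

In particular, the rule is well defined until a failure. A root has $a_{nm}\ge1/4$ in its own tree, so (10) gives $\pi_t^n\ge(s+q)/32$. Also $|\alpha_j^m|,|\beta_d^m|\le1/(2\eta)\le\Lambda T/2$, so every transmitted number fits in $\lceil3\Lambda\rceil$ bits.

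**Lemma 7.** *For $C_1$ large enough, the probability of a failure is at most $1/(4T)$.*

*Proof:* At most $NT$ bits are transmitted. By Hoeffding's inequality, each causes a failure with probability at most $e^{-cC_1\Lambda}$.

There are at most $TN(k+N)$ running sums. By (9) and (10), their terms lie in $[0,b]$ with $b=32/(C_1\Lambda)$. The conditional means of the terms of one sum total at most $\eta H\le\varepsilon$. Using $e^u\le1+2u$ on $[0,1]$ and Markov's inequality, a given sum exceeds $1/4$ with probability at most $e^{(2\varepsilon-1/4)/b}\le e^{-cC_1\Lambda}$. A union bound completes the proof. ∎

Define the potential

$$\Psi=\ln\sum_je^{\eta X_j}+\ln\sum_ne^{\eta Y_n}.$$

**Lemma 8.** *With probability at least $1-1/(2T)$, no failure occurs and $\Psi\le C\Lambda$ after the last complete block.*

*Proof:* We first bound the weighted cost of signalling in a block. An internal agent has $1/\Delta\le4a_{nm}$, and $\min\{1,2K/u\}$ is nonincreasing in $u$. So (6) gives

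$$\sum_nv_nc_n\le\frac{4H}\rho\sum_m\sum_dw_d^m\min\Big\{1,\frac{2K}{W_d^m}\Big\}\le4H\int_0^1\min\Big\{1,\frac{2K}u\Big\}du\le C\Lambda^2\eta\ell H. \tag{16}$$

Let primes denote values at the end of the block. By (2), (7) and convexity,

$$\sum_jq_je^{\eta(X_j'-X_j)}\le\frac{e^\eta}\rho\sum_m\sum_j(P_j^m)',$$

$$e^{\eta(Y_n'-Y_n)}\le e^\eta(1+2\eta c_n)\Big(1+\sum_ma_{nm}\big(e^{\eta\beta^m_{d(n,m)}}-1\big)\Big).$$

The last factor is at most two. Let $\Phi^m$ be the sum of all accounts of tree $m$. Averaging the second inequality with weights $v_n$ and using $\ln u\le u-1$, we obtain

$$\Psi'-\Psi\le2\eta+4\eta\sum_nv_nc_n+\frac1\rho\sum_m\big((\Phi^m)'-\Phi^m\big). \tag{17}$$

Now consider one working stage in tree $m$. Apply $e^u\le1+u+u^2$ to (4), and use (8), (9), (11) and (13):

$$\begin{aligned}\mathbb E_t[\Phi^m(t+1)-\Phi^m(t)]&\le\eta\Big\langle P(t)-\sum_dw_d(t)x_t^d,\,z_t\Big\rangle+5\eta^2\Big\langle P(t)+\sum_dw_d(t)x_t^d,\,B\Big\rangle\\&\le\tfrac34\eta\langle s^m,z_t\rangle+C\eta^2\ell .\end{aligned}$$

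By (2), the first term averages over $m$ to $\frac34\eta\langle q,z_t\rangle=0$. The averaged increment therefore has conditional mean at most $C\eta^2\ell$. By (12), its absolute value is at most $1000\eta$. By Azuma's inequality, with probability at least $1-1/(4T)$, the last terms of (17) sum over all complete blocks to at most $C\eta^2\ell T+C\eta\sqrt{\Lambda T}$.

There are at most $2\eta T/\varepsilon$ complete blocks, and initially $\Psi=\ln(kN)$. Summing (17) and using (16) gives

$$\Psi\le\ln(kN)+C\eta^2\ell\Lambda^2T+C\eta\sqrt{\Lambda T}\le C\Lambda .$$

Lemma 7 accounts for failures. ∎

### Final steps in the proof of Theorem 4

Suppose that $\hat Z$ has conditional mean $Z$ and conditional second moment at most $V$, and that $|\eta\hat Z|\le1$. Then

$$\mathbb E_t\,e^{\eta(Z-\hat Z)-\eta^2V}\le e^{\eta Z-\eta^2V}(1-\eta Z+\eta^2V)\le1 .$$

By convexity, the bound is preserved when such exponents are combined with predictable nonnegative coefficients of sum at most one. Apply it to $\hat z_t^m(j)$ with coefficients $s_j^m/(\rho q_j)$, and to $-\langle x_t^{m,d(n,m)},\hat z_t^m\rangle$ with coefficients $a_{nm}$.

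Let $\sum_t^*$ denote summation over the working stages of complete blocks. By Markov's inequality and a union bound, the following holds outside an event of probability $1/(4T)$. If no failure occurs, the final scores satisfy, for all $j$ and $n$,

$$\sum\nolimits_t^*z_t(j)\le X_j+\frac{C\Lambda}\eta,$$

$$\sum_{\text{blocks}}c_n-\sum\nolimits_t^*\sum_ma_{nm}\langle x_t^{m,d(n,m)},z_t\rangle\le Y_n+\frac{C\Lambda}\eta .$$

Add these inequalities. By (3), Lemma 8 and $X_j+Y_n\le\Psi/\eta$,

$$\sum\nolimits_t^*\big(g_t(j)-\langle\pi_t^n,g_t\rangle\big)+\sum_{\text{blocks}}c_n\le\frac{C\Lambda}\eta. \tag{18}$$

It remains to compare actual rewards with nominal ones.

- A working stage spent transmitting loses at most one. These losses are covered by the terms $c_n$ in (18).
- At any other working stage, rounding and probing lower the conditional mean reward by at most $1/T+\eta\ell$. Indeed, the probes exceed the component $(s+q)/32$ of the nominal action by a total mass of at most $\eta\ell/32$.
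- Report frames occupy at most $2\eta\ell T/\varepsilon$ stages, and a final incomplete block occupies at most $1/\eta$.
- By Azuma's inequality, with probability at least $1-1/(4T)$, every agent's total reward is within $C\sqrt{\Lambda T}$ of the sum of its conditional means.

Thus, with probability at least $1-1/T$,

$$\max_nR_T^n\le C\Lambda/\eta+C\eta\ell T\le C\Lambda^{3/2}\sqrt{\ell T}.$$

Since $\ell\le C\Delta\Lambda^2(k/r+D)$, this proves (i). Regret never exceeds $T$, so (ii) follows from (i) and Lemmas 1 and 3.

In (iii) we have $\tau'=0$, so only the values of $\tau$ remain. In (a), the major has $\tau_n=k$, and a minor at distance $d'$ has $\Gamma_n(h)=\max\{h-d'+1,0\}$. In (b), $\Gamma_n(h)=Mh$ for every $n$.

In (c), a smallest cut gives $\Gamma_n(h)\le\kappa h$ for some minor. Conversely, by Menger's theorem every minor has $\kappa$ paths from the majors that are disjoint except at that minor. At least half of them have length at most $2N/\kappa$. Starting one route per stage along each of these gives $\tau_n\le2k/\kappa+2N/\kappa\le4k/\kappa$. A major has $\tau_n=\lceil k/M\rceil\le2k/\kappa$, since $\kappa\le M\le k$. ∎

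## V. Conclusions

Agents that never see a reward can learn at the rate $\sqrt T$ from their neighbors' plays alone, even when an adversary reacts to those plays. No agent has to be sacrificed to inform the others. Whenever $\tau'=\tilde O(\tau)$, and in particular whenever the majors see one another, the minimax individual regret is $\tilde\Theta(\sqrt{\tau T})$. For the adversarial model, this answers the question about messages raised in [1]. They are unnecessary with one major or with publicly visible majors, and they can give a polynomial gain across a small vertex cut.

The two bounds need not match when $\tau'$ is much larger than $\tau$, and we do not know whether $\tau'$ can be removed. The logarithmic factors have not been optimized, and the rule requires knowledge of the graph.

## VI. Appendix

### A. An intermediate result

Put $\bar\tau=2\tau+\tau'+1$ and $\lambda=k/\bar\tau$. By Section II-A, $M\ge\lambda$, and every closed neighborhood has at least $\lambda$ vertices.

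Any two agents $x,x'$ are joined by a random path of length at most $\bar\tau$ that contains each other agent with probability at most $1/\lambda$. To construct it, choose uniformly one of $k$ disjoint routes to $x$ within $\tau$ stages, and do the same for $x'$. If the two starting majors differ, choose uniformly one of the $k$ paths joining them. Concatenate and erase loops. A given agent lies on each route with probability at most $\tau/k$, and in the interior of the middle path with probability at most $\tau'/k$.

Call a vertex set $\mathcal S$ a *hub* if some $o\in\mathcal S$ reaches every agent by a path of length at most $\bar\tau\lceil\log_2N\rceil+1$ whose vertices, except possibly the last, lie in $\mathcal S$.

**Lemma 9.** *For every probability vector $\omega$ on the agents, some hub satisfies $\omega(\mathcal S)\le C\Lambda^2/\lambda$.*

*Proof:* Sample each vertex independently with probability $\min\{1,\ln(4N)/\lambda\}$. With positive probability the sample is dominating and has weight at most $2\ln(4N)/\lambda$. Start with such a set as $\mathcal S$, and call its members *active*.

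Let $\delta(x,u)$ be the least $\omega$-weight of the interior of a path from $x$ to $u$ of length at most $\bar\tau$. Let $\mathcal X$ be any set of at least two active vertices, and put $\theta=2/(\lambda|\mathcal X|)$. We claim that some group $\mathcal X'\subset\mathcal X$ of at least two vertices can be joined to a common center by paths of length at most $\bar\tau$, adding weight at most $\theta|\mathcal X'|$ to $\mathcal S$.

If $\delta(x,x')\le\theta$ for two members of $\mathcal X$, take that pair, with center $x'$. Otherwise define

$$\gamma(x,u)=\min\big\{\omega_u,\ \max\{\theta-\delta(x,u),0\}\big\}\quad(u\ne x),\qquad\gamma(x,x)=0 .$$

Take the random path from $x$ to another member of $\mathcal X$. Its interior has weight greater than $\theta$, and $\delta(x,u)$ is at most the interior weight preceding $u$ on the path. So the values $\gamma(x,u)$ along its interior sum to at least $\theta$. Taking expectations gives $\sum_u\gamma(x,u)\ge\lambda\theta$, and summing over $x\in\mathcal X$ gives a total of at least $2$.

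Hence some $u$ has $\sum_x\gamma(x,u)>\omega_u$. The group $\mathcal X'=\{x:\gamma(x,u)>0\}$ then has at least two members, and

$$\omega_u+\sum_{x\in\mathcal X'}\delta(x,u)<\theta|\mathcal X'| .$$

This proves the claim, with center $u$.

Apply the claim repeatedly to the ungrouped active vertices, adding the paths to $\mathcal S$, until at most one is left. The added weight is at most $(2/\lambda)\sum_{i\le N}1/i$. Then make the centers and the leftover vertex the new active set. This halves the number of active vertices, rounded up.

After at most $\lceil\log_2N\rceil$ such rounds, a single active vertex $o$ remains. Within $\mathcal S$, it is at distance at most $\bar\tau\lceil\log_2N\rceil$ from every member of the dominating set. So $\mathcal S$ is a hub of the required weight. ∎

### B. Proof of Lemma 3

By Lemma 9 and the minimax theorem, there is a random hub that contains each agent with probability at most $C\Lambda^2/\lambda$. Let $r=\max\{1,\lfloor\lambda\rfloor\}$, so that $r\le M$ and $k/r\le2\bar\tau$. Draw $r$ independent hubs. By the Chernoff bound and a union bound, with positive probability no agent belongs to more than $C\Lambda^2$ of them.

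Assign a different major to each hub. That major reaches every agent, through $o$, by a walk of length at most $2\bar\tau\lceil\log_2N\rceil+2$ whose interior lies in the hub. Run a breadth-first search from the major in which only it and the members of the hub may have children. The result is a spanning tree of depth at most $C\Lambda\bar\tau$. Each agent is internal in at most $C\Lambda^2+1$ of these trees. ∎

## References

[1] S. Kar, H. V. Poor, and S. Cui, "Bandit problems in networks: Asymptotically efficient distributed allocation rules," in *Proc. IEEE CDC-ECC*, 2011.

[2] C. Jung, S. Kannan, and N. Lutz, "Quantifying the burden of exploration and the unfairness of free riding," in *Proc. SODA*, 2020.

[3] M. Petriconi, N. Menet, and C. Vernade, "Learning from a bandit learner," arXiv:2610.26103, 2026.

[4] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora, "Delay and cooperation in nonstochastic bandits," in *Proc. COLT*, 2016.

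[5] Y. Bar-On and Y. Mansour, "Individual regret in cooperative nonstochastic multi-armed bandits," in *Proc. NeurIPS*, 2019.

[6] H. Qiu, M. Zhang, and N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404, 2026.

[7] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, vol. 25, 2024.

[8] S. Bubeck, Y. Li, Y. Peres, and M. Sellke, "Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without," in *Proc. COLT*, 2020.

[9] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[10] O. Gossner, P. Hernández, and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, 2006.

[11] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," in *Proc. FOCS*, 2023.

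[12] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[13] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[14] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, "A new perspective on vertex connectivity," in *Proc. SODA*, 2014.

[15] A. Ene, N. Korula, and A. Vakilian, "Connected domatic packings in node-capacitated graphs," preprint, 2013.

[16] P. Klein and R. Ravi, "A nearly best-possible approximation algorithm for node-weighted Steiner trees," *J. Algorithms*, vol. 19, 1995.

[17] S. Guha, A. Moss, J. Naor, and B. Schieber, "Efficient recovery from power outage," in *Proc. STOC*, 1999.

[18] L. R. Ford and D. R. Fulkerson, "Constructing maximal dynamic flows from static flows," *Oper. Res.*, vol. 6, 1958.

[19] H. W. Kuhn, "Extensive games and the problem of information," in *Contributions to the Theory of Games II*. Princeton Univ. Press, 1953.

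[20] A. J. Walker, "An efficient method for generating discrete random variables with general distributions," *ACM Trans. Math. Softw.*, vol. 3, 1977.

[21] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *Proc. ICML*, 2014.
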